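# MRMC: A moment method for robust matrix completion at the exact recovery threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust matrix completion (RMC), a $\mu$-incoherent matrix of rank $r$ must be reconstructed from randomly sampled entries, after an adversary has altered a fraction $\alpha$ of the sample in each row and column. Existing guarantees for this model need a sample size at least quadratic in $\mu r$, and do not say how many extra samples the outliers cost. We determine the exact recovery threshold for $n\times n$ matrices with $\mu r=n^{o(1)}$. Recovery is possible when $\alpha\mu r$ stays below $1/4$ and the sampling probability is at least $(1+\epsilon)\log n/(n\psi)$, where $\psi$ is an explicit function of $\alpha$ and $\mu r$. Matching lower bounds show that neither constant can be improved. The threshold is attained by a polynomial-time method, MRMC, which converges linearly from the zero matrix and is stable under noise. For all ranks and aspect ratios, it tolerates $\alpha=(1-\epsilon)/(4\mu r)$ with $O_\epsilon(\mu rn\log n)$ samples, where $n$ is the larger dimension. No condition involves the condition number.

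## 1 Introduction

Data tables in recommendation, imaging and sensing are often of low rank, mostly unobserved, and contaminated by gross errors. RMC models these three features together. A matrix $L^*\in\mathbb R^{n_1\times n_2}$, $n_1\ge n_2$, has rank $r$, incoherence $\mu$ and condition number $\kappa$. It is sampled on a random set $\Omega$ that contains each entry with probability $p$. An adversary who sees $\Omega$ then alters up to a fraction $\alpha$ of the sampled entries in every row and column. We ask for which pairs $(p,\alpha)$ one can reconstruct $L^*$.

**Related work.** Without outliers, $p\gtrsim\mu r\log n_1/n_2$ is necessary (Candès and Tao, 2010). Hariri (2026) and Yan et al. (2026) showed that nuclear norm minimization attains this order. Cai et al. (2026) came within a logarithmic factor using a Gauss–Newton method. Without missing entries, convex programming tolerates $\alpha$ of order $1/(\mu r)$ (Hsu et al., 2011).

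Missing and corrupted entries were treated together by Yi et al. (2016), Cherapanamjeri et al. (2017) and Wang and Wei (2024), among others. Our starting point is the RGNMR method of Vaknin Laufer and Nadler (2025). Their main theorem gives linear convergence, from an accurate and balanced initialization, if
$$\alpha\le \frac{c}{\mu r\kappa},\qquad pn_2\ge C\max\{\mu r\log n_1,\ \mu^2r^2\kappa^2\}.$$

**Limitations of existing guarantees.** These four RMC guarantees have sample sizes at least quadratic in $\mu r$. Each depends on $\kappa$ or on the target accuracy. None identifies the trade-off between $p$ and $\alpha$.

**Our contributions.** Put $m=\mu r$. For $\alpha m<1/4$ define, with $0^0=1$,
$$\psi=1-(2\alpha m)^{-2\alpha}\left(\frac{1-1/m}{1-2\alpha}\right)^{1-2\alpha},\qquad p^*=\frac{\log n_1}{n_2\,\psi}.\tag{1}$$
For $m=n_1^{o(1)}$ and bounded aspect ratio, Theorem 3.1 gives recovery in polynomial time above $p^*$. Theorem 3.2 shows that every estimator fails below $p^*$, and fails for every $p$ once $\alpha m>1/4$. Theorem 3.3 covers all ranks and shapes, with the sharp constant in $\alpha$ and the optimal order in $p$.

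Several ingredients are borrowed.

- Turning an identifiability proof into a moment relaxation is the sum-of-squares approach to robust estimation (Hopkins and Li, 2018; Kothari et al., 2018). Projection variables for low rank problems appear in Bertsimas et al. (2022).
- Our isometry estimate uses level sets as in Haviv and Regev (2017), and Grothendieck's inequality as in Srebro and Shraibman (2005). The idea of one entropy potential shared by all scales is due to Burstein et al. (2026).
- The lower bound starts from the block example of Candès and Tao (2010).

The main new steps are the iteration (2), an isometry for the averaged errors it produces, and the treatment of atypically sampled rows and columns.

## 2 The MRMC algorithm

A *line* $\ell$ is a row or a column. It has $|\ell|$ entries, of which $d_\ell$ lie in $\Omega$. Write
$$\|H\|_{F(\Omega)}^2=\sum_{e\in\Omega}H_e^2,\qquad \Phi(H)=\|H\|_F^2-p^{-1}\|H\|_{F(\Omega)}^2 .$$
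We observe $X=L^*+S^*+N$ on $\Omega$. Here $S^*$ holds the outliers, and the noise satisfies $\|N\|_{F(\Omega)}\le\eta$. The other inputs are $p,\alpha,m,\eta$ and any bound $R\ge1$ on the magnitudes of the entries of $L^*$ and $S^*$.

Take as indeterminates the entries of an $n_1\times n_2$ matrix $L$, a matrix $S$ supported on $\Omega$, and symmetric matrices $P,Q$ of orders $n_1,n_2$. A linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four is *feasible* if the following hold.

- **(C1)** $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2$, and $|\tilde{\mathbb E}g|\le R^4$ for every monomial $g$.
- **(C2)** $\tilde{\mathbb E}[fg]=0$ whenever $\deg f\le2$ and $g$ is an entry of $P^2-P$, $Q^2-Q$, $PL-L$ or $LQ-L$.
- **(C3)** $\tilde{\mathbb E}[P_{ii}f^2]\le\frac m{n_1}\tilde{\mathbb E}f^2$ and $\tilde{\mathbb E}[Q_{jj}f^2]\le\frac m{n_2}\tilde{\mathbb E}f^2$ for all $i,j$ and all affine $f$.
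- **(C4)** $\tilde{\mathbb E}\big(\sum_{e\in\ell}S_ef_e\big)^2\le\alpha d_\ell\sum_{e\in\ell}\tilde{\mathbb E}(S_ef_e)^2$ for every line $\ell$ and all affine $f_e$.
- **(C5)** $\tilde{\mathbb E}\|X-L-S\|_{F(\Omega)}^2\le\eta^2$.

These are linear equations and linear matrix inequalities of polynomial size.

> **Algorithm 1 (MRMC).** Set $L_0=0$. For $t=0,1,\dots$, compute
> $$\tilde{\mathbb E}_{t+1}\in\operatorname*{arg\,min}_{\tilde{\mathbb E}\text{ feasible}}\ \tilde{\mathbb E}\,\Phi(L-L_t),\qquad L_{t+1}=\tilde{\mathbb E}_{t+1}L.\tag{2}$$

To motivate (2), let $D$ be the difference of two incoherent matrices that both explain noiseless data. It is nonzero on at most $2\alpha d_\ell$ observed entries of each line. This forces $\Phi(D)$ to be at least about $(1-4\alpha m)\|D\|_F^2$, whereas random sampling makes $\Phi(D)$ small. The first fact has a proof of degree four, so it passes to the relaxation. We prove the second only for numerical matrices. The minimization in (2) connects the two, because it bounds $\tilde{\mathbb E}_{t+1}\Phi(L-L^*)$ by a bilinear expression in $L_t-L^*$ and $L_{t+1}-L^*$.

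**Remark 2.1.** The rank is not an input. Any upper bound $m$ on $\mu r$ may be used, and the recovery guarantees then hold with that $m$. Each step is a semidefinite program, and Appendix C shows that polynomial-time approximate solutions suffice.

## 3 Recovery guarantees

**Notations.** Let $L^*=U\Sigma V^\top$ be a compact SVD, let $u_i,v_j$ be the rows of $U,V$, and put $P^*=UU^\top$ and $Q^*=VV^\top$. The Euclidean norm of a vector is $|x|$, and $\|F\|_{2,\infty}$ is the largest row norm of $F$. The letters $i$ and $j$ denote rows and columns respectively.

**Assumptions.** We use the model of Vaknin Laufer and Nadler (2025), with noise added.

1. The matrix $L^*$ is fixed, with $|u_i|^2\le m/n_1$ and $|v_j|^2\le m/n_2$ for all $i,j$.
2. Each entry belongs to $\Omega$ independently with probability $p$.
3. The matrix $S^*$ is supported on $\Omega$ and has at most $\alpha d_\ell$ nonzero entries in each line $\ell$. Also $\|N\|_{F(\Omega)}\le\eta$. Both matrices may depend arbitrarily on $L^*$ and $\Omega$.

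Under these assumptions evaluation at $(L^*,S^*,P^*,Q^*)$ is feasible, with (C4) following from Cauchy–Schwarz. The feasible set is compact, so (2) is well defined.

**Main theorems.** The first two theorems concern the regime
$$n_1\to\infty,\qquad n_1=O(n_2),\qquad m=n_1^{o(1)},\qquad \alpha=\beta/m\ \text{ with }\beta\ge0\text{ fixed}.\tag{3}$$

**Theorem 3.1.** *Assume 1–3 and (3), with $\beta<1/4$, and fix $\epsilon\in(0,1)$. If $p\ge(1+\epsilon)p^*$, then with probability $1-o(1)$, simultaneously for all $S^*$, $N$ and $t$,*
$$\|L_t-L^*\|_F\le\max\left\{2^{-t}\|L^*\|_F,\ C\eta/\sqrt p\right\}.$$
*The constant $C$ depends only on $\beta$, $\epsilon$ and the bound on $n_1/n_2$.*

**Theorem 3.2.** *Assume (3), where $m\ge r$ is an integer and $2m$ divides $n_1$ and $n_2$. Fix $\epsilon\in(0,1)$. Suppose that either*

*(a) $\beta<1/4$ and $p\le(1-\epsilon)p^*$, or*

*(b) $\beta>1/4$ and $p$ is arbitrary.*

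*Then for every estimator, possibly randomized, there are a rank $r$ matrix $L^*$ and an adversary satisfying Assumptions 1–3, with $\kappa=1$ and $N=0$, for which the estimator differs from $L^*$ with probability at least $1/2-o(1)$.*

The third theorem places no restriction on the rank or the shape.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Assume 1–3, let $n_1\ge2$ and $\epsilon\in(0,1]$, and suppose that*
$$\alpha\le\frac{1-\epsilon}{4\mu r},\qquad p\ge\frac{C\mu r\log n_1}{\epsilon^4n_2}.$$
*Then with probability at least $1-n_1^{-2}$, simultaneously for all $S^*$, $N$ and $t$,*
$$\|L_t-L^*\|_F\le\max\left\{2^{-t}\|L^*\|_F,\ \frac{64\eta}{\epsilon\sqrt p}\right\}.$$

**Remark 3.1.** At $\alpha=0$ we have $\psi=1/m$. Outliers therefore multiply the required sample size by $1/(m\psi)$. As $m\to\infty$, this factor tends to $1/(1-2\beta+2\beta\log2\beta)$, which rises from $1$ to $2/(1-\log2)\approx6.52$ as $\beta\uparrow1/4$. The cost of robustness thus stays bounded up to the point where recovery becomes impossible.

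**Comparison to other recovery guarantees.** Table 1 lists sufficient conditions. The entry for Hsu et al. comes from evaluating their conditions under Assumption 1.

| Reference | Sampling ($pn_2\ge$) | Corruption ($\alpha\le$) |
|---|---|---|
| Hariri (2026); Yan et al. (2026) | $C\mu r\log n_1$ | $0$ |
| Hsu et al. (2011) | $p=1$ | $(1-\epsilon)/(8\mu r)$ |
| Yi et al. (2016) | $C\mu^2r^2\kappa^4\log n_1$ | $c/(\mu r\kappa^2)$ |
| Cherapanamjeri et al. (2017) | $C\mu^2r^2\log^2n_1$, times further logarithms | $c/(\mu r)$ |
| Wang and Wei (2024) | $C\mu^3r^3\kappa^4\log n_1$ | $c/(\mu r\kappa)^2$ |
| Vaknin Laufer and Nadler (2025), given an initialization | $C\max\{\mu r\log n_1,\mu^2r^2\kappa^2\}$ | $c/(\mu r\kappa)$ |
| **Theorem 3.3** | $C\epsilon^{-4}\mu r\log n_1$ | $(1-\epsilon)/(4\mu r)$ |
| **Theorem 3.1**, in regime (3) | $(1+\epsilon)\log n_1/\psi$ | $(1-\epsilon)/(4\mu r)$ |

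*Table 1: Conditions for recovery.*

With $\epsilon=1/2$, Theorem 3.3 keeps the convergence rate of the RGNMR theorem. It removes the initialization, the term $\mu^2r^2\kappa^2$, and the factor $\kappa$ in the corruption bound. Theorems 3.1 and 3.2 go beyond orders of magnitude and locate the boundary of the recoverable region.

## 4 Limitations and future research

The guarantees concern MRMC and say nothing new about RGNMR itself. The semidefinite programs have polynomial size but are too large for practical use, and we report no experiments. It would be valuable to reach the same threshold with a Gauss–Newton method.

When $\mu r$ is a fixed power of $n_1$, we obtain the optimal order of $p$ but not its leading constant. The boundary case $\beta=1/4$ is not treated. Finally, the thresholds are worst case over incoherent matrices, and particular matrices may be easier to recover.

## Appendix A. Proofs of Theorems 3.1, 3.2 and 3.3

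### A.1 Auxiliary lemmas

The lemmas stated here are proved in Appendix B. We view $\Omega$ as a bipartite graph whose vertices are the lines. Put
$$\nu_\ell=\frac m{|\ell|},\qquad \nu=\frac m{n_2},\qquad G_i=\sum_{j:(i,j)\in\Omega}v_jv_j^\top,\qquad G_j=\sum_{i:(i,j)\in\Omega}u_iu_i^\top .$$
Each $G_\ell$ has mean $pI$, and its summands have norm at most $\nu_\ell\le\nu$.

For $\alpha m<1/4$, the weighted AM–GM inequality gives
$$1-\psi=\inf_{s\ge0}\phi(s),\qquad \phi(s)=e^{2\alpha s}\left(1-\frac{1-e^{-s}}m\right).\tag{4}$$
Since $\phi\ge1-1/m$ and $\phi(\log2)\le\exp(-(1-\log2)/(2m))$, we have $1/(8m)\le\psi\le1/m$.

**Two sets of matrices.** Let $\mathcal K$ consist of the matrices $H$ with $\|H\|_F\le1$ such that $M=(I-P^*)H(I-Q^*)$ and $M^\top$ each have a factorization $F\tilde F^\top$ with
$$\|F\|_F\le1,\qquad\|\tilde F\|_{2,\infty}\le2\sqrt\nu .$$
The inner dimension is arbitrary. The set $\mathcal K$ is symmetric, and concatenating factors shows that it is convex.

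Let $\gamma_2(M)$ be the minimum of $\|F\|_{2,\infty}\|\tilde F\|_{2,\infty}$ over factorizations $M=F\tilde F^\top$. Let $A,B$ have rows $a_i,b_j\in\mathbb R^r$. We say that weights $w_\ell\ge0$ *dominate* $(A,B,M)$ if
$$|a_i|^2\le w_i,\qquad |b_j|^2\le w_j,\qquad \gamma_2(M_{\mathcal I\times\mathcal J})^2\le\nu\min\Big\{\max_{i\in\mathcal I}w_i,\ \max_{j\in\mathcal J}w_j\Big\}\tag{5}$$
for all $i,j$ and all nonempty sets $\mathcal I,\mathcal J$ of rows and columns. In particular $M_{ij}^2\le\nu\min\{w_i,w_j\}$.

Let $\mathcal H(\tau)$ consist of the matrices $H=AV^\top+UB^\top+M$ with $\|H\|_F\le1$, where $(A,B,M)$ is dominated by weights satisfying $w_\ell\le\tau$ and $\sum_\ell w_\ell\le1$.

Every $H\in\mathcal K$ has the orthogonal decomposition
$$H=AV^\top+UB^\top+M,\qquad A=HV,\quad B=(I-Q^*)H^\top U.\tag{6}$$
Let $f_i$ and $f_j$ be the rows of the factors $F$ for $M$ and $M^\top$ respectively. The weights $w_i=|a_i|^2+4|f_i|^2$ and $w_j=|b_j|^2+4|f_j|^2$ dominate $(A,B,M)$ and sum to at most $9$. Hence $\mathcal K\subseteq3\mathcal H(1)$.

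**Feasible functionals.** Given a feasible $\tilde{\mathbb E}$, define $\langle F,F'\rangle=\tilde{\mathbb E}\sum_eF_eF'_e$ for arrays of polynomials of degree at most two. By (C1) this is a positive semidefinite form, and $\|\cdot\|$ denotes its seminorm. The four matrices in (C2) have seminorm zero. We write $F_\ell$ for line $\ell$ of $F$, and set
$$D=L-L^*,\qquad E=S^*-S .$$
Let $D_\Omega$ equal $D$ on $\Omega$ and zero elsewhere. By (C5),
$$\|D_\Omega-E\|\le2\eta,\qquad\text{and so}\qquad\|E\|^2\le\langle E,D\rangle+2\eta\|E\|.\tag{7}$$

The first lemma is the source of the constant $1/4$.

**Lemma A.1.** *Every feasible functional satisfies:*

*(a) $\|E_iV\|^2\le2\alpha d_i\nu_i\|E_i\|^2$ and $\|U^\top E_j\|^2\le2\alpha d_j\nu_j\|E_j\|^2$ for all $i,j$;*

*(b) $\langle E,D\rangle^2\le\|D\|^2\sum_\ell2\alpha d_\ell\nu_\ell\|E_\ell\|^2$;*

*(c) $\tilde{\mathbb E}D\in\|D\|\,\mathcal K$.*

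The second lemma shows that the error cannot concentrate on a scattered set $\mathcal X$ of lines. Put
$$\chi(H)=\sum_{i\in\mathcal X}|H_iV|^2+\sum_{j\in\mathcal X}|U^\top H_j|^2 .$$

**Lemma A.2.** *Suppose that every line has at most $K$ neighbors in $\mathcal X$, and that every $\ell\in\mathcal X$ satisfies*
$$(2\alpha d_\ell\nu_\ell+p/K)\,I\preceq G_\ell\preceq KpI.\tag{8}$$
*Then every feasible functional satisfies, with $C_K$ depending only on $K$,*
$$\chi(\tilde{\mathbb E}D)+\frac1p\sum_{\ell\in\mathcal X}\|E_\ell\|^2\le\frac{C_K}{p}\left(\nu\|D\|^2+\eta^2\right).$$

The next three lemmas concern only the sample.

**Lemma A.3.** *Let $\delta,\tau\in(0,1]$ and $\lambda\ge\max\{1,\log(\tau pn_1n_2)\}$. Suppose that $p\ge C\delta^{-4}\nu\lambda$ for a large absolute constant $C$. Then $|\Phi|\le\delta$ on $\mathcal H(\tau)$ with probability at least $1-6e^{-2\lambda}-2e^{-pn_1n_2/2}$.*

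**Lemma A.4.** *In the setting of Theorem 3.1, suppose also that $p=O(\nu\log n_1)$, and put $d=pn_2$. Fix $\delta\in(0,1)$ and let*
$$\mathcal X=\{\ell:\ \|G_\ell/p-I\|_{op}>\delta\ \text{ or }\ d_\ell>(1+\delta)p|\ell|\}.$$
*There is a constant $K\ge1$ such that, with probability $1-o(1)$:*

*(a) every line satisfies (8) and $d_\ell\le Kp|\ell|$;*

*(b) $\nu|\mathcal X|=o(1)$, and every line has at most $K$ neighbors in $\mathcal X$;*

*(c) every set of $k$ lines, $1\le k\le n_2/d^3$, spans fewer than $2k$ edges.*

**Lemma A.5.** *In the setting of Lemma A.4, with probability $1-o(1)$, every $H\in\mathcal K$ satisfies $|\Phi(H)|\le11\delta+2K\chi(H)$.*

The last lemma turns these estimates into convergence.

**Lemma A.6.** *Let $\Delta>0$ and $\theta\ge0$. Let $\mathcal C\subseteq\mathcal K$ be convex and symmetric, with $|\Phi|\le\Delta/8$ on $\mathcal C$ and $L^*\in\|L^*\|_F\,\mathcal C$. Suppose that every feasible functional satisfies:*

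*(i) $\tilde{\mathbb E}D\in\max\{\|D\|,\theta\}\,\mathcal C$;*

*(ii) if $\|D\|>\theta$, then $\tilde{\mathbb E}\Phi(D)\ge\Delta\|D\|^2$.*

*Then $\|L_t-L^*\|_F\le\max\{2^{-t}\|L^*\|_F,\theta\}$ for all $t$.*

### A.2 Proof of Theorem 3.3

Apply Lemma A.3 with $\tau=1$, $\lambda=3\log n_1$ and $\delta=\epsilon/300$. Apply Chernoff's bound to the degrees. For large $C$, with probability at least $1-n_1^{-2}$,
$$|\Phi|\le9\delta<\epsilon/32\ \text{ on }\mathcal K,\qquad d_\ell\le(1+\epsilon/2)p|\ell|\ \text{ for all }\ell .$$
We use Lemma A.6 with $\mathcal C=\mathcal K$, $\Delta=\epsilon/4$ and $\theta=64\eta/(\epsilon\sqrt p)$. We have $L^*\in\|L^*\|_F\mathcal K$ because $(I-P^*)L^*=0$. Condition (i) follows from Lemma A.1(c).

Each entry lies in two lines, so
$$\sum_\ell2\alpha d_\ell\nu_\ell\|E_\ell\|^2\le4\alpha m(1+\epsilon/2)p\|E\|^2\le(1-\epsilon/2)p\|E\|^2 .$$
Lemma A.1(b) and (7) now give $\|D_\Omega\|\le\sqrt{(1-\epsilon/2)p}\,\|D\|+4\eta$. If $\|D\|>\theta$, this is at most $(1-3\epsilon/16)\sqrt p\,\|D\|$. Hence
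$$\tilde{\mathbb E}\Phi(D)=\|D\|^2-\|D_\Omega\|^2/p\ge\epsilon\|D\|^2/4,$$
which is (ii). ∎

### A.3 Proof of Theorem 3.1

Theorem 3.3, with $1-4\beta$ in place of $\epsilon$, covers $p\ge C(1-4\beta)^{-4}\nu\log n_1$. We may therefore assume $p=O(\nu\log n_1)$. Since $\psi\le1/m$, we also have $\nu/p\le1/\log n_1$.

Set $\delta=(1-4\beta)/100$ and work on the events of Lemmas A.4 and A.5. We use Lemma A.6 with
$$\mathcal C=\{H\in\mathcal K:\chi(H)\le\delta/(2K)\},\qquad\Delta=98\delta,\qquad\theta=\frac{\eta}{\zeta\sqrt p},$$
where the constant $\zeta>0$ is small in terms of $\delta$ and $K$.

The set $\mathcal C$ is convex and symmetric, and $|\Phi|\le12\delta<\Delta/8$ on it. By incoherence, $\chi(L^*)\le\nu|\mathcal X|\,\|L^*\|_F^2$. Hence $L^*\in\|L^*\|_F\,\mathcal C$ for large $n_1$.

Take a feasible functional and let $\rho=\max\{\|D\|,\theta\}$. Once $\nu/p\le\zeta^2$, Lemma A.2 gives
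$$\chi(\tilde{\mathbb E}D)+\frac1p\sum_{\ell\in\mathcal X}\|E_\ell\|^2\le2C_K\zeta^2\rho^2.\tag{9}$$
Together with Lemma A.1(c), this proves (i) for small $\zeta$.

For (ii), suppose that $\rho=\|D\|>\theta$, and put $x=\|E\|/(\sqrt p\,\rho)$. The coefficient $2\alpha d_\ell\nu_\ell$ is at most $2\beta(1+\delta)p$ outside $\mathcal X$, and at most $Kp$ on $\mathcal X$. Thus (7), (9) and Lemma A.1(b) give
$$x^2\le\left(\sqrt{4\beta(1+\delta)}+2\zeta\right)x+\zeta\sqrt{2KC_K}.$$
It follows that
$$\frac{\|D_\Omega\|}{\sqrt p\,\rho}\le x+2\zeta\le\sqrt{4\beta(1+\delta)}+4\zeta+(2KC_K\zeta^2)^{1/4}.$$
For small $\zeta$, the square of the right side is less than $4\beta+2\delta=1-\Delta$. This proves (ii). ∎

### A.4 Proof of Theorem 3.2

Put $b_1=n_1/m$, $b_2=n_2/m$ and $d=pn_2$. Let $L^*$ have $r$ diagonal blocks of size $b_1\times b_2$ and vanish elsewhere. The first block is $xy^\top$ for independent uniform sign vectors $x,y$, and the other blocks are all ones. Every such matrix has rank $r$, has $\kappa=1$, and satisfies Assumption 1.

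Let $\mathcal G$ be the graph of observed entries in the first block. Given signs $s_\ell=\pm1$ on its vertices, an edge $(i,j)$ is *cut* if $s_i\ne s_j$. Call $s$ *admissible* if it is nonconstant and each line $\ell$ meets at most $2\lfloor\alpha d_\ell\rfloor$ cut edges.

Suppose that an admissible $s$ exists, and choose one as a function of $\Omega$. Multiplying entry $(i,j)$ of the first block by $s_is_j$ groups the possible targets into pairs of distinct, equally likely matrices. Order each pair lexicographically.

Color the cut edges red and blue so that the two counts differ by at most one at each vertex. To do this, split each vertex into vertices of degree two and at most one of degree one, and color the resulting paths and even cycles alternately. The adversary displays the first member of the pair on red edges and the second on blue edges.

This respects Assumption 3 and produces the same data for both members. The estimator therefore errs with conditional probability at least $1/2$. By averaging over $x,y$, it remains to show that an admissible $s$ exists with probability $1-o(1)$.

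**Case 1: $d\le(1-\epsilon)m\log n_1$.** A row is isolated in $\mathcal G$ with probability $(1-p)^{b_2}\ge n_1^{-1+\epsilon-o(1)}$. There are $b_1=n_1^{1-o(1)}$ independent rows, so one is isolated with probability $1-o(1)$. Give that row the sign $-1$ and all other lines $+1$.

**Case 2: (a) holds and Case 1 does not.** Then $\psi<1/m$, so $\beta>0$ and $m\ge2$. Also $d=\Theta(m\log n_1)$. Put
$$\varrho=1-\psi,\qquad q=1/m,\qquad k=\lfloor\varrho d\rfloor,\qquad k'=2\lfloor\alpha k\rfloor.$$
Since $d^2=o(b_2)$, a row of the block has $k$ observed entries in total, with $k'$ inside the block, with probability
$$(1+o(1))\,e^{-d}\,\frac{(dq)^{k'}}{k'!}\,\frac{(d(1-q))^{k-k'}}{(k-k')!}.$$
By Stirling's formula, the logarithm of this probability is
$$-d+\varrho d+\varrho d\left[2\alpha\log\frac q{2\alpha}+(1-2\alpha)\log\frac{1-q}{1-2\alpha}-\log\varrho\right]+O(\log d).$$
The bracket vanishes by (1). The probability is therefore $e^{-\psi d+O(\log d)}\ge n_1^{-1+\epsilon-o(1)}$.

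With probability $1-o(1)$, such a row exists among the first $b_1/2$ rows. Choose the first one. The other $n_1-b_1/2$ rows are independent of this choice. By Chernoff's bound, with probability $1-o(1)$ they give each of its $k'=O(\log n_1)$ neighbors in $\mathcal G$ at least $d/4\ge1/\alpha$ observed entries. Giving only the chosen row the sign $-1$ is then admissible.

**Case 3: (b) holds and Case 1 does not.** Give half the rows and half the columns of the block each sign. Fix $\delta>0$ with $(1+\delta)/2<2\beta(1-\delta)$. Call a line of the block *typical* if $d_\ell\ge(1-\delta)p|\ell|$ and it has at most $(1+\delta)p|\ell|/(2m)$ neighbors of each sign in $\mathcal G$. At a typical line, $2\lfloor\alpha d_\ell\rfloor$ exceeds both neighbor counts by an amount tending to infinity.

A line is atypical with probability at most $3e^{-c'd/m}$, for a constant $c'>0$. If $d/m$ exceeds a large constant times $\log n_1$, all lines are typical with probability $1-o(1)$, and we are done.

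Otherwise $d/m=\Theta(\log n_1)$. There is then a constant $c>0$ such that a line is atypical with probability at most $n_1^{-c}$, even given the presence of a bounded number of specified edges. Fix an integer $k\ge2/c$. Three facts about $\mathcal G$ hold with probability $1-o(1)$.

- No line has $k$ atypical rows, or $k$ atypical columns, within distance two. Otherwise a tree with at most $2k$ edges would contain them. Lines on the same side are independent, so the expected number of such trees is $O(n_1^{1-ck}\log^{2k}n_1)=o(1)$.
- No two lines have three common neighbors. The expected number of such configurations is $O(b_1^5p^6)=o(1)$.
- Only $o(b_2)$ lines are atypical or adjacent to an atypical line, by Markov's inequality.

Reset all atypical lines and their neighbors to $+1$. Atypical lines now meet no cut edges. At a typical line, at most $k+2k$ neighbors have changed sign, so its budget still suffices. By the third fact the signs are nonconstant. They are therefore admissible. ∎

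## Appendix B. Proofs of Lemmas A.1–A.6

### B.1 Proof of Lemma A.1

Fix a line $\ell$ and affine polynomials $f_e$. Split $\sum_{e\in\ell}E_ef_e$ according to whether $S^*_e\ne0$. The first part has at most $\alpha d_\ell$ terms, so Cauchy–Schwarz applies. In the second part $E_e=-S_e$, so (C4) applies. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we get
$$\Big\|\sum_{e\in\ell}E_ef_e\Big\|^2\le2\alpha d_\ell\sum_{e\in\ell}\|E_ef_e\|^2.\tag{10}$$

(a) Take the $f_e$ from a column of $V$, or of $U$, and sum (10) over the $r$ columns.

(b) Apply (10) to column $j$ with the $f_e$ taken from a row of $P$, and sum over the rows of $P$. By (C2) and (C3),
$$\|PE_j\|^2\le2\alpha d_j\sum_i\tilde{\mathbb E}[(P^2)_{ii}E_{ij}^2]\le2\alpha d_j\nu_j\|E_j\|^2 .$$
The matrix $(I-P)D(I-Q^*)=(L-PL)(I-Q^*)$ has seminorm zero. Using (C2) again,
$$\langle E,D\rangle=\langle PE,PD\rangle+\langle EQ^*,(I-P)D\rangle,\qquad\|PD\|^2+\|(I-P)D\|^2=\|D\|^2 .$$
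Cauchy–Schwarz gives $\langle E,D\rangle^2\le(\|PE\|^2+\|EV\|^2)\|D\|^2$. Now use (a) and the bound on $\|PE_j\|$.

(c) By (C1), $\|\tilde{\mathbb E}D\|_F\le\|D\|$. Since $(I-P^*)D=(I-P^*)L$, condition (C2) gives
$$M:=(I-P^*)(\tilde{\mathbb E}D)(I-Q^*)=\tilde{\mathbb E}\big[(I-P^*)D\cdot Q(I-Q^*)\big].$$
Thus $M_{ij}=\langle f_i,g_j\rangle$, where $f_i$ is row $i$ of $(I-P^*)D$ and $g_j=Q(I-Q^*)\mathbf e_j$. We have $\sum_i\|f_i\|^2\le\|D\|^2$.

For a numerical vector $x$, (C2) gives $\|Qx\|^2+\|(I-Q)x\|^2=|x|^2$. Hence
$$\|g_j\|\le(\tilde{\mathbb E}Q_{jj})^{1/2}+|Q^*\mathbf e_j|\le2\sqrt\nu.$$
Writing $f_i$ and $g_j$ in orthonormal coordinates, modulo vectors of seminorm zero, gives the required factorization of $M$. The argument for $M^\top$ is symmetric. ∎

### B.2 Proof of Lemma A.2

We treat rows, as columns are symmetric. Let $W=D(I-Q^*)=L(I-Q^*)$. Then $\|W\|\le\|D\|$ and $\|PW-W\|=0$. By Lagrange's identity, $(P^2)_{ii}\sum_kW_{kj}^2-(PW)_{ij}^2$ is a sum of squares of quadratics. Conditions (C1)–(C3) therefore give
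$$\|W_{ij}\|^2\le\nu\|W_j\|^2.$$

Put $a_i=(D_iV)^\top$ and $\omega_i=\sum_{j:(i,j)\in\Omega}\|E_{ij}-a_i^\top v_j\|^2$. We have $E_{ij}-a_i^\top v_j=W_{ij}+(E-D)_{ij}$, and each column has at most $K$ neighbors in $\mathcal X$. With (7), this yields
$$\sum_{i\in\mathcal X}\omega_i\le2K\nu\|D\|^2+8\eta^2.$$
For $i\in\mathcal X$, Lemma A.1(a) and (8) give
$$\omega_i=\|E_i\|^2-2\langle E_iV,a_i^\top\rangle+\tilde{\mathbb E}[a_i^\top G_ia_i]\ge\left(\|E_i\|-\sqrt{2\alpha d_i\nu_i}\,\|a_i\|\right)^2+\frac pK\|a_i\|^2 .$$
Hence $|\tilde{\mathbb E}a_i|^2\le\|a_i\|^2\le K\omega_i/p$. Also $\|E_i\|^2\le2\omega_i+2Kp\|a_i\|^2\le(2+2K^2)\omega_i$. Summing over $i\in\mathcal X$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

We use Grothendieck's inequality in the following form. A real matrix with $\gamma_2\le h$ equals $2h\,\mathbb E_\pi[xy^\top]$ for some probability distribution $\pi$ on pairs of sign vectors.

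**Step 1: encoding.** Fix a set $\Gamma$ of entries and put $h_t=2^{-t}\sqrt{\nu\tau}$ for $t\ge0$. To each $H\in\mathcal H(\tau)$ we attach a multiset of *symbols*. Each symbol carries a level $t$ and has cost $h_t^2$. Let $T_t$ be the multiset of symbols of level at most $t$. We will arrange that the total cost is $O(\nu)$, and that $T_t$ determines a matrix $H^{(t)}$ with
$$|H_e-H^{(t)}_e|\le3h_t\qquad(e\in\Gamma).\tag{11}$$
Each of the three parts of $H=AV^\top+UB^\top+M$ is approximated to within $h_t$. All estimates are carried over from one level to the next.

Start with $\hat A=0$. At level $t$, while some $(i,j)\in\Gamma$ has $|(a_i-\hat a_i)^\top v_j|>h_t$, add $\pm h_tv_j/\nu$ to $\hat a_i$, with the sign of the discrepancy. Record the level, the entry, the sign and the part being updated as one symbol. Each update lowers $\|A-\hat A\|_F^2$ by at least $h_t^2/\nu$. Treat $B$ in the same way. These symbols cost at most $\nu$ in total.

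The matrix $M$ vanishes on lines of weight zero. Give every other line the *class* $k\ge0$ for which $h_{k+1}^2<\nu w_\ell\le h_k^2$, and record the line as a symbol of level $k$. These symbols cost at most $4\nu$. If $s_k$ counts the lines of class at most $k$, it follows that $\sum_ks_kh_k^2\le16\nu/3$.

The entries whose two lines have maximum class $k$ split into two rectangles. One has rows of class $k$ and columns of class at most $k$. The other has rows of class less than $k$ and columns of class $k$. By (5), on each rectangle $M$ has $\gamma_2\le h_k$, and so equals $2h_k\mathbb E_\pi[xy^\top]$ for some $\pi$.

For each rectangle start with the uniform distribution $\hat\pi$, for which $\mathrm{KL}(\pi\|\hat\pi)\le s_k\log2$. At each level $t\ge k$, while some $(i,j)\in\Gamma$ in the rectangle has
$$|M_{ij}-2h_k\mathbb E_{\hat\pi}x_iy_j|>h_t,$$
multiply $\hat\pi$ by $\exp(zx_iy_j)$ and normalize. Here $z=\pm h_t/(2h_k)$ has the sign of the discrepancy. Record a symbol as before. By Hoeffding's lemma, the relative entropy changes by
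$$-z\,\mathbb E_\pi x_iy_j+\log\mathbb E_{\hat\pi}e^{zx_iy_j}\le-z^2/2 .$$
The updates in this rectangle therefore cost at most $8h_k^2s_k\log2$. The total over all rectangles is $O(\nu)$.

At level $t$, estimate $M$ by $2h_k\mathbb E_{\hat\pi}[xy^\top]$ on the rectangles with $k\le t$. Estimate it by zero elsewhere, where $|M_e|\le h_t$. This gives (11).

The updates commute, so the multiset $T_t$ determines $H^{(0)},\dots,H^{(t)}$. Summing a geometric series gives
$$\sum_th_t^2|T_t|=O(\nu).\tag{12}$$
There are at most $6|\Gamma|+n_1+n_2$ possible symbols at each level.

**Step 2: level sets.** Put $\xi=\delta/67$. For $e\in\Gamma$, let $g_t(e)=(H_e^{(t)})^2$ if $t$ is the first level with $|H^{(t)}_e|\ge3h_t/\xi$, and let $g_t(e)=0$ otherwise. Such a level exists exactly when $H_e\ne0$. The function $g_t$ is determined by $T_t$.

Using (11) at levels $t-1$ and $t$, or $|H_e|\le3h_0$ when $t=0$, we find
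$$0\le g_t\le B_t:=225h_t^2/\xi^2.$$
By (11), the sum $g=\sum_tg_t$ satisfies $|H_e^2-g(e)|\le3\xi g(e)$ on $\Gamma$. In particular $g(e)\le2H_e^2$.

**Step 3: comparison of two samples.** Let $\Omega'$ be an independent copy of $\Omega$ and take $\Gamma=\Omega\cup\Omega'$. Except with probability $e^{-pn_1n_2/2}$, we have $|\Gamma|\le4pn_1n_2$. Condition on such a $\Gamma$ and on $\Omega\cap\Omega'$.

The variables $\sigma_e=1_{e\in\Omega}-1_{e\in\Omega'}$ are then independent, symmetric and bounded by one. For fixed $g_t$ and $u>0$, the exponential moment with parameter $\xi/B_t$ gives
$$\Pr\Big\{\Big|\sum_e\sigma_eg_t(e)\Big|>\xi\sum_eg_t(e)+B_tu/\xi\Big\}\le2e^{-u}.\tag{13}$$
Since $pn_2\ge1$, there are at most $26(t+1)pn_1n_2$ possible symbols of level at most $t$. Summing over all multisets $T$ of them,
$$\sum_Te^{-\lambda|T|}\le(1-e^{-\lambda})^{-26(t+1)pn_1n_2}\le e^{52(t+1)/\tau}.$$
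Apply (13) to every $t$ and every multiset $T_t$ that arises, with $u=\lambda|T_t|+54(t+1)\lambda/\tau$. The total failure probability is at most $3e^{-2\lambda}$. Outside this event, (12) and Step 2 give, for all $H\in\mathcal H(\tau)$,
$$\Big|\sum_e\sigma_eH_e^2\Big|\le8\xi\sum_{e\in\Gamma}H_e^2+O(\nu\lambda/\xi^3).$$
For large $C$ the last term is at most $\xi p$. Writing $y=\|H\|^2_{F(\Omega)}/p$ and $y'=\|H\|^2_{F(\Omega')}/p$, we obtain
$$|y-y'|\le8\xi(y+y')+\xi.\tag{14}$$

**Step 4: removing the second sample.** Suppose that some $H\in\mathcal H(\tau)$ has $|\Phi(H)|>\delta$, and choose it as a function of $\Omega$. Given $\Omega$, the variable $y'$ has mean $\|H\|_F^2$ and variance at most $9\nu/p\le\xi^2/2$. So $|y'-\|H\|_F^2|\le\xi$ with probability at least $1/2$.

In that case $y'\le2$, and (14) would imply $|y-y'|\le66\xi$, hence $|\Phi(H)|\le\delta$. Thus (14) must fail. The probability that such an $H$ exists is therefore at most $2(3e^{-2\lambda}+e^{-pn_1n_2/2})$. ∎

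### B.4 Proof of Lemma A.4

We use two results of Tropp (2012). For independent symmetric random matrices $Y_k$, any $s>0$ and any real $z$, the master tail bound is
$$\Pr\Big\{\lambda_{\max}\Big(\sum_kY_k\Big)\ge z\Big\}\le e^{-sz}\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{sY_k}\Big).\tag{15}$$
For $\delta\in(0,1)$ and $K\ge e$, the matrix Chernoff bounds give
$$\Pr\{\|G_\ell/p-I\|_{op}>\delta\}\le2re^{-\delta^2p/(3\nu)},\qquad\Pr\{\|G_\ell\|_{op}>Kp\}\le r(e/K)^{Kp/\nu}.\tag{16}$$
Here $p/\nu\ge\log n_1$, while $r$ and $d$ are $n_1^{o(1)}$.

(a) For large $K$, the upper bounds follow from (16), the scalar Chernoff bound and a union bound.

For the lower bound in (8), let $s_0=2\log(64/\epsilon)$. Every $s\ge s_0$ satisfies $\phi(s_0)\le\phi(s)+e^{-s_0/2}/m$. By (4) and $\psi\ge1/(8m)$, there is therefore an $s\in(0,s_0]$ with
$$1-\phi(s)\ge(1-\epsilon/8)\psi.$$

Take a row $\ell=i$, as columns are treated in the same way. Put $W_j=v_jv_j^\top/\nu_\ell$ and $Y_j=1_{(i,j)\in\Omega}(2\alpha I-W_j)$. Then
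$$0\preceq W_j\preceq I,\qquad\sum_jW_j=\frac{|\ell|}mI,\qquad\sum_jY_j=2\alpha d_\ell I-G_\ell/\nu_\ell.$$
Using $e^{-sW_j}\preceq I-(1-e^{-s})W_j$ and $\log(I+Z)\preceq Z$, we get
$$\sum_j\log\mathbb Ee^{sY_j}\preceq-p|\ell|(1-\phi(s))I.$$
Apply (15) with $z=-p|\ell|/(Km)$ and $K\ge64s_0/\epsilon$. The lower bound in (8) fails with probability at most
$$r\exp\big(-(1-\epsilon/4)\psi p|\ell|\big)\le r\,n_1^{-1-\epsilon/2}.$$
A union bound over at most $2n_1$ lines proves (a).

(b) Apply (16) and the scalar Chernoff bound with $\delta/2$ in place of $\delta$. They show that $\Pr\{\ell\in\mathcal X\}\le n_1^{-c}$ for a constant $c>0$. The same bound holds given that a specified entry of $\ell$ is observed, because one entry changes $G_\ell/p$ and $d_\ell/(p|\ell|)$ by $o(1)$.

Markov's inequality gives $\nu|\mathcal X|\le n_1^{-c/2}$ with probability $1-o(1)$. Lines on the same side are independent. A given line therefore has $k$ or more neighbors in $\mathcal X$ with probability at most $(pn_1^{1-c})^k\le n_1^{-ck/2}$. Take $K\ge k=\lceil4/c\rceil$ and use a union bound.

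(c) The failure probability is at most
$$\sum_{1\le k\le n_2/d^3}\binom{2n_1}k\binom{k^2}{2k}p^{2k}\le\sum_{1\le k\le n_2/d^3}\big(O(kd^2/n_2)\big)^k=O(1/d).\qquad∎$$

### B.5 Proof of Lemma A.5

Set $\tau=d^5/n_2$ and $\lambda=\log(\tau pn_1n_2)=O(\log d)$. Then $\tau\le1$ for large $n_1$, and $\lambda=o(p/\nu)$. By Lemma A.3, $|\Phi|\le\delta$ on $\mathcal H(\tau)$ with probability $1-o(1)$. We work on this event and on that of Lemma A.4.

Take $H\in\mathcal K$, with the decomposition (6) and its weights. Call a line *heavy* if $w_\ell>9\tau$. There are at most $1/\tau$ heavy lines. Let $\Lambda$ be the set of entries lying on them.

Form $H'$ by setting $a_i$ and $b_j$ to zero for heavy lines, and setting $M$ to zero on $\Lambda$. After the heavy weights are also set to zero, the weights dominate the new triple. Moreover $\|H'\|_F\le3$. So $H'\in3\mathcal H(\tau)$ and $|\Phi(H')|\le9\delta$.

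Write $H^A=AV^\top$, $H^B=UB^\top$ and
$$Y_e=H_e^2-(H^A_e)^2-(H^B_e)^2=2H^A_eH^B_e+2M_e(H^A_e+H^B_e)+M_e^2 .$$
The corresponding quantity for $H'$ equals $Y_e$ outside $\Lambda$ and vanishes on $\Lambda$. Consequently
$$\Phi(H)-\Phi(H')=\sum_{i\text{ heavy}}a_i^\top\Big(I-\frac{G_i}p\Big)a_i+\sum_{j\text{ heavy}}b_j^\top\Big(I-\frac{G_j}p\Big)b_j+\sum_{e\in\Lambda}Y_e-\frac1p\sum_{e\in\Lambda\cap\Omega}Y_e.\tag{17}$$
We have $|a_i|=|H_iV|$ and $|b_j|\le|U^\top H_j|+\sqrt\nu$. The first two sums in (17) therefore have total magnitude at most $\delta+2K\chi(H)+2K\nu|\mathcal X|$.

It remains to show that $\sum_{e\in\Lambda}\omega_e|Y_e|=o(1)$, uniformly in $H$, both for $\omega_e=1$ and for $\omega_e=1_{e\in\Omega}/p$. In each case we assign every entry of $\Lambda$ with $\omega_e>0$ to one of its two lines. We do so in such a way that each line receives total mass $\sum\omega_e\le\gamma/\nu$, with $\gamma=o(1)$.

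- For $\omega_e=1$, assign entries on heavy rows to their columns, and the remaining entries to their rows. Then $\gamma=\nu/\tau=m/d^5$ suffices.
- For $\omega_e=1_{e\in\Omega}/p$, the edges of $\Lambda\cap\Omega$ touch $O(d/\tau)\le n_2/d^3$ lines. By Lemma A.4(c), every subgraph on these lines has a vertex of degree at most three. Repeatedly assign to such a vertex its remaining edges, and delete it. Then $\gamma=3\nu/p$ suffices.

If $e$ is assigned to row $i$, both $|H^A_e|$ and $|M_e|$ are at most $\sqrt{\nu w_i}$. Hence
$$|Y_e|\le3\nu w_i+4\sqrt{\nu w_i}\,|H^B_e|.$$
For both choices of $\omega$ we have $\sum_e\omega_e(H^B_e)^2\le K$. By Cauchy–Schwarz, the entries assigned to rows contribute at most $27\gamma+12\sqrt{K\gamma}=o(1)$. Entries assigned to columns are treated symmetrically. Substituting into (17) proves the lemma. ∎

### B.6 Proof of Lemma A.6

Let $\Phi(\cdot,\cdot)$ be the symmetric bilinear form of $\Phi$. For $H,H'\in\mathcal C$,
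$$\Phi(H,H')=\Phi\Big(\frac{H+H'}2\Big)-\Phi\Big(\frac{H-H'}2\Big)\le\frac\Delta4 .$$
Put $Z_t=L_t-L^*$ and $\rho_0=\max\{\|L^*\|_F,\theta\}$. For $t\ge1$, let $\rho_t=\max\{\|D\|,\theta\}$, computed under $\tilde{\mathbb E}_t$. Then $Z_t\in\rho_t\mathcal C$, and so $\|Z_t\|_F\le\rho_t$.

Evaluation at $(L^*,S^*,P^*,Q^*)$ is feasible in (2). Hence $\tilde{\mathbb E}_{t+1}\Phi(D-Z_t)\le\Phi(Z_t)$. Expanding the left side gives
$$\tilde{\mathbb E}_{t+1}\Phi(D)\le2\Phi(Z_{t+1},Z_t)\le\frac\Delta2\,\rho_{t+1}\rho_t .$$
If $\rho_{t+1}>\theta$, then by (ii) the left side is at least $\Delta\rho_{t+1}^2$. Thus $\rho_{t+1}\le\max\{\rho_t/2,\theta\}$, and induction completes the proof. ∎

## Appendix C. Finite precision

Assume rational inputs, and enlarge $R$ so that it also bounds $\eta$ and the observed values. Below, "poly" means a polynomial in $n_1$ and $R$.

Write the constraints in the monomial basis. Keep normalization and positivity in (C1) exact, and relax every other equation or matrix inequality by a tolerance $\xi\in(0,1)$. Mix evaluation at $(L^*,S^*,P^*,Q^*)$ with weight $\xi/\mathrm{poly}$ of the standard Gaussian expectation. The Gaussian moment matrix has least eigenvalue at least $1/\mathrm{poly}$. The relaxed set therefore contains a ball of radius $\xi/\mathrm{poly}$ on which the objective is at most $\Phi(L^*-L_t)+\xi$.

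The relaxed set is bounded and has a polynomial-time separation oracle. The ellipsoid method with bisection (Grötschel et al., 1988) thus finds a point of it with objective at most $\Phi(L^*-L_t)+2\xi$. The time is polynomial in the input length and $\log(1/\xi)$.

Inequality (7) and the proofs of Lemmas A.1, A.2 and A.6 use exact positivity, this objective bound, and polynomially many instances of the other constraints. All coefficients and moments involved are at most poly. Their inequalities therefore hold up to additive errors $\mathrm{poly}\cdot\xi^{c}$, for an absolute constant $c>0$. In Lemma A.1(c) the error is an added matrix of this size. It is absorbed by enlarging the radius, since $\mathcal K$ contains the Frobenius ball of radius $\sqrt\nu$.

Given a target accuracy $\varsigma\in(0,1)$, replace $\theta$ by $\max\{\theta,\varsigma\}$. Take $\log(1/\xi)$ to be a large constant times $\log(n_1R/\varsigma)$. The errors then fit within the strict slack in the constants of Sections A.2 and A.3. Theorems 3.1 and 3.3 hold for the computed iterates with $\varsigma$ added to the bound, and each step takes time polynomial in the input length and $\log(1/\varsigma)$.
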